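\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Sc}{\tilde S_{cfb}}
\newcommand{\Pl}{\mathcal P_\lambda}
\newcommand{\lp}{\lambda_{\rm pas}}
\newcommand{\lu}{\lambda_{\rm uni}}
\newcommand{\Lp}{L_{\rm pas}}
\newcommand{\Lu}{L_{\rm uni}}

\begin{document}
\title{Global optimality of a coherent feedback scheme with two identical
amplifiers: static passive networks, and exact bandwidth thresholds for
dynamic ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper establishes global optimality properties of the scheme of Shi and
Nurdin for distributed generation of EPR entanglement. Two identical
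nondegenerate optical parametric amplifiers (NOPAs) are linked, over equally
lossy paths, by a passive network with two inputs and two outputs. We assume
that the scheme is stable and that the pump and internal loss rates together do
not exceed the outcoupling rate. In the infinite bandwidth limit, the scheme is
then the unique global minimizer of the EPR variance among static passive
networks. At finite bandwidth, the same holds at every frequency where the
scheme brings this variance below shot noise. We also admit causal passive
networks with memory, measuring the variance on exponential wave packets. The
scheme is globally optimal exactly when the packet bandwidth does not exceed an
explicit threshold. If the NOPAs have no internal loss and the scheme is
entangling at zero frequency, it is optimal among lossless causal networks for
every packet bandwidth.
\end{abstract}

\section{Introduction}
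\label{sec:intro}
Many continuous-variable communication protocols require two distant parties to
share light beams with Einstein-Podolsky-Rosen (EPR) correlations
\cite{Braunstein2005}. A standard source of such beams is the nondegenerate
optical parametric amplifier (NOPA), a cavity in which a pumped nonlinear
crystal creates photons in pairs \cite{Ou1992}. The quality of the correlations
is measured by a sum $V$ of two quadrature variances, which one wants to make
as small as the pump power and the losses permit.

Shi and Nurdin \cite{SN2015qip} proposed giving one NOPA to each party and
sending an output of each NOPA to an input of the other. In \cite{SNlocal} they
asked whether this exchange is the best use of the two travelling fields. They
inserted a $2\times2$ unitary scattering matrix $\tilde S$ into the loop, the
exchange being a particular matrix $\Sc$, and minimized $V$ over $\tilde S$ in
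the limit of infinite NOPA bandwidth. Their main result
\cite[Theorem 4.2]{SNlocal} is that, without losses, $\Sc$ is a local minimizer
when the normalized pump amplitude $x$ lies in $(\sqrt5-2,\sqrt2-1)$. For lossy
systems they computed similar intervals numerically. They left open whether
some other scattering matrix does better.

The other result closest to ours is \cite[Lemmas 3 and 5]{SNphase}. It shows,
at zero frequency and allowing losses, that phase shifts in the two paths
cannot improve the scheme. This covers the antidiagonal unitary matrices
$\tilde S$. Formulae for longer lossless chains of NOPAs are given in
\cite{SNchain}. Numerical optimization has been applied to a larger
architecture, in which all ports of both NOPAs are attached to a $6\times6$
network and the exchange can be beaten \cite{SN2015acc}, and to the sideband
and band-averaged squeezing of two coupled degenerate oscillators
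\cite{Brif2017}. Delayed feedback is known to improve the squeezing or
entanglement of a single amplifier at selected sidebands
\cite{Nemet2016,Nemet2025}. It is therefore natural to let the network have
memory.

In this paper we keep the architecture of \cite{SNlocal}, with identical NOPAs
and equally lossy paths. We assume that the scheme is stable and that
$x+k\le1$, where $k$ is the normalized internal loss rate. These conditions
hold throughout the parameter range studied in \cite{SNlocal}. We prove the
following.
\begin{itemize}
\item[(i)] In the infinite bandwidth limit, $\Sc$ is the unique global
minimizer among all static passive networks, unitary or not
(Corollary~\ref{cor:infinite}). This answers the question of \cite{SNlocal} in
the negative, removes the lower restriction on $x$, and includes both kinds of
loss.
\item[(ii)] At finite bandwidth, one of $\pm\Sc$ is globally optimal among
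static passive networks at each frequency. The matrix $\Sc$ is the unique
minimizer on the whole band where it gives $V<4$ (Theorem~\ref{th:static}).
\item[(iii)] For exponential wave packets of normalized bandwidth $\lambda$,
the matrix $\Sc$ is globally optimal among all causal passive networks if and
only if $\lambda\le\lp$, and among the lossless ones if and only if
$\lambda\le\lu$ (Theorem~\ref{th:dynamic}). When the scheme is entangling at
zero frequency, $\lp$ is the positive root of an explicit quartic. If in
addition $k=0$, then $\lp>1$ and $\lu=\infty$ (Theorem~\ref{th:thresholds}).
\end{itemize}
The proofs rest on an identity that writes each output variance as a constant
plus a single squared norm. For (iii) we use a closed-loop resolvent as the
variable. This is the idea of the Youla parameterization, which was developed
for coherent feedback in \cite{Sichani2015} and used in \cite{Scruggs2025} to
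treat passivity-constrained $H_2$ control as a convex problem. For the present
system it leads to an exact expression for the excess cost of any network.

Section~\ref{sec:prelim} fixes the class of networks, the entanglement
measures and the NOPA model. Section~\ref{sec:model} computes the output
spectrum of the closed loop. The optimality theorems are proved in
Section~\ref{sec:optimization}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
We write $\imath=\sqrt{-1}$. For a matrix $M$, the symbols $M^T$, $M^\#$ and
$M^*$ stand for its transpose, entrywise conjugate and conjugate transpose. The
norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for
matrices, and $I$ is an identity matrix. Frequencies are measured in units of
$\gamma/2$, where $\gamma$ is the outcoupling rate of the NOPAs. Thus the
angular frequency $\omega$ corresponds to $\nu=2\omega/\gamma$. The Laplace
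variable in these units is $p$, and ``on the axis'' means at $p=\imath\nu$ with
$\nu$ real.

\subsection{Linear quantum systems and passive networks}
A field $\xi$ has quadratures $\xi^q=\xi+\xi^*$ and
$\xi^p=(\xi-\xi^*)/\imath$. A pair of fields is represented by the vector
$(\xi_1^q,\xi_1^p,\xi_2^q,\xi_2^p)^T$. If such a vector is produced from the
quadratures of independent vacuum fields by a stable transfer function $H$, we
call $H(\imath\nu)H(\imath\nu)^*$ its \emph{spectrum}; see \cite{Gough2010} for
the network formalism.

\begin{definition}
A \emph{passive network} is a $2\times2$ matrix function $\tilde S(p)$ that is
analytic and satisfies $\|\tilde S(p)\|\le1$ for $\Re p>0$. It is \emph{static}
if it is constant, and \emph{lossless} if it is unitary almost everywhere on
the axis.
\end{definition}

This class contains the stable networks built from beam splitters, phase
shifters, cavities and delay lines, with vacuum entering any unused ports. The
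matrices considered in \cite{SNlocal} are the static lossless networks. The
quadrature form of $\tilde S$ is
\begin{equation}
S(p)=\tfrac12\tilde K\tilde S(p)\tilde K^*
+\tfrac12\tilde K^\#\tilde S(p^*)^\#\tilde K^T,\qquad
\tilde K=I_2\otimes\begin{bmatrix}1\\-\imath\end{bmatrix}.
\end{equation}
Since $[\tilde K\ \ \tilde K^\#]/\sqrt2$ is unitary, $S$ is an analytic
contraction with $S\tilde K=\tilde K\tilde S$. It is real for a static network,
and unitary on the axis for a lossless one. The vacuum entering the unused
ports adds independent noise with spectrum $I-SS^*$.

For $\lambda>0$, define the average
\[
\Pl[f]=\frac1\pi\int_{-\infty}^{\infty}\frac{\lambda}{\lambda^2+\nu^2}
f(\nu)\,d\nu .
\]
We use Poisson's formula \cite{Garnett}. A bounded analytic function $\varphi$
on $\Re p>0$ has boundary values almost everywhere, is determined by them, and
satisfies
\begin{equation}
\Pl[\varphi(\imath\nu)]=\varphi(\lambda). \label{eq:poisson}
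\end{equation}
Identities on the axis that involve a non-static network are understood almost
everywhere.

\subsection{EPR entanglement between two continuous-mode fields}
Let $\Sigma(\nu)$ be the spectrum of two outgoing fields $\xi_{out,1}$ and
$\xi_{out,2}$. Put
\[
c_1=\tfrac1{\sqrt2}[1\ \ 0\ \ 1\ \ 0],\qquad
c_2=\tfrac1{\sqrt2}[0\ \ 1\ \ 0\ \ {-1}].
\]
The cost function of \cite{SNlocal}, the sum of the two-mode squeezing spectra,
is
\begin{equation}
V(\nu)=2\left(c_1\Sigma(\nu)c_1^T+c_2\Sigma(\nu)c_2^T\right).
\end{equation}
Shifting the phases of the outputs by $\psi_1,\psi_2$ replaces $c_1,c_2$ by
other real unit vectors, and we denote the resulting cost by
$V^{\psi_1,\psi_2}(\nu)$. As in \cite{SNlocal}, the fields are called EPR
entangled at $\nu$ if $V^{\psi_1,\psi_2}(\nu)<4$ for some $\psi_1,\psi_2$.

A receiver with finite time resolution selects a wave packet from each field
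\cite{Genes2008}. We use the modes
\[
\sqrt{\lambda\gamma}\int_0^\infty e^{-\lambda\gamma t/2}\,\xi_{out,j}(t)\,dt,
\qquad j=1,2,\quad\lambda>0,
\]
of the stationary outputs. For $\lambda=1$ this is the pulse shape emitted by a
cavity with damping rate $\gamma$. The squared modulus of the Fourier transform
of the packet is the weight in $\Pl$. Hence the two modes have covariance
matrix and EPR variance
\begin{equation}
\Gamma=\Pl[\Re\Sigma],\qquad
J_\lambda=\Pl[V]=2\left(c_1\Gamma c_1^T+c_2\Gamma c_2^T\right).
\end{equation}
They are entangled if $J_\lambda<4$ \cite{Duan2000}. Their logarithmic
negativity is $\max\{0,-\log\mu\}$ \cite{Vidal2002}, where $\mu$ is the least
singular value of $G^{1/2}\Omega G^{1/2}$ and
\begin{equation}
G=\Lambda\Gamma\Lambda,\qquad\Lambda=\operatorname{diag}(1,1,1,-1),\qquad
\Omega=I_2\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}. \label{eq:neg}
\end{equation}

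\subsection{The nondegenerate optical parametric amplifier (NOPA)}
A NOPA has two cavity modes $a$ and $b$, a pump rate $\epsilon>0$, an
outcoupling rate $\gamma>0$ and an amplification loss rate $\kappa\ge0$. It
obeys \cite{Ou1992,SNlocal}
\[
\dot a=-\frac{\gamma+\kappa}{2}a+\frac\epsilon2b^*-\sqrt\gamma\,\xi_{in,a}
-\sqrt\kappa\,\xi_{loss,a},\qquad \xi_{out,a}=\sqrt\gamma\,a+\xi_{in,a},
\]
and the same equations with $a$ and $b$ interchanged. Set $x=\epsilon/\gamma$,
$k=\kappa/\gamma$, $g=1+k$, and
\[
D(p)=(g+p)^2-x^2,\qquad N(p)=1+x^2-(k+p)^2,\qquad A(p)=g^2+x^2-p^2 .
\]
Then $\xi_{out,a}=h_1\xi_{in,a}+h_2\xi_{in,b}^*+h_3\xi_{loss,a}
+h_4\xi_{loss,b}^*$, with transfer functions
\begin{equation}
h_1=-\frac ND,\qquad h_2=-\frac{2x}D,\qquad h_3=\sqrt k\,(h_1-1),\qquad
h_4=\sqrt k\,h_2 . \label{eq:h}
\end{equation}
The infinite bandwidth limit is $\gamma\to\infty$ with $x$, $k$ and $\omega$
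fixed. It amounts to setting $\nu=0$.

Direct expansion gives $gN+kD=A$. On the axis, $A$ is real and
\begin{equation}
A^2=|D|^2+4g^2x^2 . \label{eq:AD}
\end{equation}
We also use the following identity, valid for scalars or vectors $r,c$ with
$\|c\|=1$:
\begin{equation}
\|r\|^2+k\|r-c\|^2=\left(\|gr-kc\|^2+k\right)/g. \label{eq:square}
\end{equation}
Since $gh_1-k=-A/D$, equations (\ref{eq:AD}) and (\ref{eq:square}) give
$|h_1|^2+|h_3|^2=1+4gx^2/|D|^2$ on the axis. Thus, on the axis,
\begin{equation}
|h_1|^2+|h_3|^2-|h_2|^2-|h_4|^2=1,\qquad
h_1h_2^*+h_3h_4^*=\frac{2xA}{|D|^2}\in\mathbb R. \label{eq:ccr}
\end{equation}

\section{The system model}
\label{sec:model}
The system consists of two identical NOPAs, indexed by 1 and 2, and a passive
network $\tilde S$. We name the quadrature vectors of the relevant pairs of
fields as follows:
\begin{align*}
u&:(\xi_{in,a,1},\xi_{in,b,2}), & v&:(\xi_{out,a,1},\xi_{out,b,2}), &
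l_1&:(\xi_{loss,a,1},\xi_{loss,b,2}),\\
w&:(\xi_{in,b,1},\xi_{in,a,2}), & y&:(\xi_{out,b,1},\xi_{out,a,2}), &
l_2&:(\xi_{loss,b,1},\xi_{loss,a,2}).
\end{align*}
The inputs $u,l_1,l_2$ are in the vacuum state. The pair $v$ travels to the
network, whose outputs travel back and form $w$. The pair to be entangled is
$y$. The scheme of \cite{SN2015qip} is
\[
\Sc=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Each of the four paths to or from the network has amplitude transmission
$\alpha\in(0,1]$, with vacuum replacing what is lost. With $\eta=\alpha^2$ and
$Z=\operatorname{diag}(1,-1,1,-1)$, the equations of the system are
\begin{align}
y&=h_1w+h_2Zu+h_3l_2+h_4Zl_1,\nonumber\\
Zv&=h_2w+h_1Zu+h_4l_2+h_3Zl_1,\label{eq:loop}\\
w&=\eta Sv+n.\nonumber
\end{align}
The noise $n$ comes from the paths and the network. It is independent of
$u,l_1,l_2$ and has spectrum
\[
\eta(1-\eta)SS^*+\eta(I-SS^*)+(1-\eta)I=I-\eta^2SS^* .
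\]
For a constant unitary $\tilde S$ and $\nu=0$, this is the model of
\cite{SNlocal}. We write $V(\nu;\tilde S)$ and $J_\lambda(\tilde S)$ to show
the dependence on the network.

Put $\rho=2x\eta$. \emph{For the rest of the paper we assume}
\begin{equation}
x^2+\rho<g^2,\qquad x+k\le1. \label{eq:standing}
\end{equation}
In \cite{SNlocal}, $0<x<\sqrt2-1$ and $k\le Kx$ with $K\approx0.0491$. So
(\ref{eq:standing}) holds there for every $\alpha\in(0,1]$. Define
\begin{equation}
X=\rho SZ,\qquad Q=(DI+X)^{-1},\qquad F=kI+gNQ=(AI+kX)Q .
\end{equation}
For $\Re p\ge0$ we have
$|D|=|g-x+p|\,|g+x+p|\ge g^2-x^2>\rho\ge\|X\|$. Hence $Q$ is bounded and
analytic, and the loop is stable for every passive network. For $\Sc$, the
matrix $X$ has eigenvalues $\pm\rho$, and $D-\rho$ vanishes at
$p=\sqrt{x^2+\rho}-g$. The first condition in (\ref{eq:standing}) is therefore
exactly the stability condition of the scheme itself; compare
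\cite[Theorem 2]{SNphase}.

\begin{lemma}\label{lem:spectrum}
For every passive network and every real unit row vector $c$, on the axis,
\begin{equation}
c\Sigma c^T=1+\frac2g\left(\|cF\|^2-1\right). \label{eq:spectrum}
\end{equation}
\end{lemma}
\begin{proof}
Let $r=-NcQ$ and $r'=\eta rSZ$. The equation $r(DI+X)=-Nc$ says that
$r=h_1c+h_2r'$. Define
\[
r_u=h_2c+h_1r',\qquad r_1=h_4c+h_3r',\qquad r_2=h_3c+h_4r'=\sqrt k\,(r-c).
\]
The first two equations of (\ref{eq:loop}) give
$cy+r'Zv=rw+r_uZu+r_1Zl_1+r_2l_2$. The third gives $rw=r'Zv+rn$. Thus
$cy=rn+r_uZu+r_1Zl_1+r_2l_2$, and
\[
c\Sigma c^T=\|r\|^2-\|r'\|^2+\|r_u\|^2+\|r_1\|^2+\|r_2\|^2 .
\]
On the other hand, (\ref{eq:ccr}) gives
\[
\|r\|^2+\|r_2\|^2-\|r_u\|^2-\|r_1\|^2=1-\|r'\|^2 ,
\]
the cross terms cancelling because $h_1h_2^*+h_3h_4^*$ is real. Combining the
two equations yields $c\Sigma c^T=2\|r\|^2+2k\|r-c\|^2-1$. Now apply
(\ref{eq:square}) and note that $gr-kc=-cF$.
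\end{proof}

The next lemma identifies the networks $\pm\Sc$ and evaluates their cost. Upper
and lower signs are to be read consistently.

\begin{lemma}\label{lem:cfb}
The equations $c_jX=\pm\rho c_j$ hold for both $j=1,2$ if and only if
$\tilde S=\pm\Sc$. Moreover,
\begin{equation}
V(\nu;\pm\Sc)=4\pm\frac{16\rho\,(\nu^2-t_\pm)}{|D(\imath\nu)\pm\rho|^2},\qquad
t_\pm=(g\pm x\eta)\Big(1-k\mp\frac x\eta\Big), \label{eq:Vcfb}
\end{equation}
and $t_+\le t_-$.
\end{lemma}
\begin{proof}
As $c_1Z=c_1$ and $c_2Z=-c_2$, the equations read $c_1S=\pm c_1$ and
$c_2S=\mp c_2$. They hold for $\pm\Sc$. Conversely, multiplying them on the
right by $\tilde K$ gives $[1\ \ 1]\tilde S=\pm[1\ \ 1]$ and
$[1\ \ {-1}]\tilde S=\mp[1\ \ {-1}]$, so $\tilde S=\pm\Sc$.

For these networks, $\|c_jF\|^2=(A\pm k\rho)^2/|D\pm\rho|^2$. Using
(\ref{eq:AD}) and $kA-\Re D=g\,(\nu^2+x^2-g(1-k))$, we find
\[
(A\pm k\rho)^2-|D\pm\rho|^2=4g^2x^2\pm2\rho(kA-\Re D)-(1-k^2)\rho^2
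=\pm2g\rho(\nu^2-t_\pm).
\]
Lemma~\ref{lem:spectrum} now gives (\ref{eq:Vcfb}). Finally,
$t_--t_+=2x\,(g/\eta-(1-k)\eta)\ge0$.
\end{proof}

\section{Optimization of $\tilde S$}
\label{sec:optimization}
We first optimize over static networks, one frequency at a time. We then
optimize the wave packet variance over networks with memory.

\subsection{Static networks}
\begin{theorem}\label{th:static}
Assume (\ref{eq:standing}) and fix $\nu\in\mathbb R$. For every static passive
network $\tilde S$ and all output phases,
\begin{equation}
V^{\psi_1,\psi_2}(\nu;\tilde S)\ge\min\{V(\nu;\Sc),\,V(\nu;-\Sc)\}.
\label{eq:static}
\end{equation}
If the two values on the right differ, the matrix giving the smaller one is the
unique global minimizer of $V(\nu;\cdot)$ among static passive networks. This
matrix is $\Sc$ when $\nu=0$, and also whenever $V(\nu;\Sc)<4$, that is,
whenever $\nu^2<t_+$.
\end{theorem}
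\begin{proof}
Let $m_\pm=(A\pm k\rho)^2/|D\pm\rho|^2$ and $m=\min\{m_+,m_-\}$. By
Lemma~\ref{lem:spectrum}, (\ref{eq:static}) will follow if $\|cF\|^2\ge m$ for
every real unit row vector $c$.

From (\ref{eq:standing}) we have $k<1$ and
\[
(1-k)A>(1-k)g^2\ge4k(1-k)\ge4kx\ge2k\rho .
\]
Since $|D|\le A$, it follows that $A-k\rho>k(A+\rho)\ge k|D\pm\rho|$. Hence
$m>k^2$, and the real matrix $AI+kX$ is invertible.

Let $z$ be the real unit vector in the direction of $(AI+kX)^{-1}c^T$. Applying
the Cauchy-Schwarz inequality to $1=(cF)(F^{-1}c^T)$ gives
\begin{equation}
\|cF\|^2\ge\frac{\|(AI+kX)z\|^2}{\|(DI+X)z\|^2}
=\frac{A^2+2kA\tau+k^2\sigma}{|D|^2+2\tau\Re D+\sigma}, \label{eq:ratio}
\end{equation}
where $\tau=z^TXz\in[-\rho,\rho]$ and $\sigma=\|Xz\|^2\le\rho^2$. Let
$R(\tau,\sigma)$ be the last numerator minus $m$ times the last denominator.
This function is affine, and it decreases in $\sigma$ because $m>k^2$. Also,
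$R(\pm\rho,\rho^2)=(m_\pm-m)|D\pm\rho|^2$. Therefore
\[
R(\tau,\sigma)\ge R(\tau,\rho^2)\ge
\min\{R(\rho,\rho^2),R(-\rho,\rho^2)\}=0,
\]
which proves $\|cF\|^2\ge m$.

Suppose that $m_+<m_-$ and $\|cF\|^2=m$. Then $R(\tau,\sigma)=0$ while
$R(-\rho,\rho^2)>0$, so $\tau=\rho$. As $\|X\|\le\rho$, this forces
$Xz=\rho z$ and $z^TX=\rho z^T$. Hence $z=c^T$ and $cX=\rho c$. A minimizer of
$V(\nu;\cdot)$ has this property for both $c_1$ and $c_2$, so it equals $\Sc$
by Lemma~\ref{lem:cfb}. The case $m_-<m_+$ is the same with $\tau=-\rho$.

At $\nu=0$ we have $\sqrt{m_\pm}=k+gN(0)/(D(0)\pm\rho)$ with $N(0)>0$, so
$m_+<m_-$. If $\nu^2<t_+$, then $V(\nu;\Sc)<4<V(\nu;-\Sc)$ by
Lemma~\ref{lem:cfb}.
\end{proof}

Taking $\nu=0$ in Theorem~\ref{th:static} and (\ref{eq:Vcfb}) solves the
optimization problem posed in \cite{SNlocal}.

\begin{corollary}\label{cor:infinite}
Assume (\ref{eq:standing}). In the infinite bandwidth limit, $\Sc$ is the
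unique global minimizer of $V$ over all complex $2\times2$ matrices with
$\|\tilde S\|\le1$. The minimum is
\[
4-\frac{32x\,(g+x\eta)\big((1-k)\eta-x\big)}{(g^2-x^2+2x\eta)^2}.
\]
Some such matrix produces EPR entanglement if and only if
\begin{equation}
x<(1-k)\eta. \label{eq:ent}
\end{equation}
Without losses, the result applies to every $x\in(0,\sqrt2-1)$, and the minimum
is $4(1-2x-x^2)^2/(1+2x-x^2)^2$.
\end{corollary}

In particular, optimality is not lost below the endpoint $\sqrt5-2$, or below
the endpoints tabulated in \cite{SNlocal} for lossy systems.

\subsection{Dynamic networks}
Theorem~\ref{th:static} does not extend to networks with memory. For example,
take $k=0$ and $\tilde S=\theta\Sc$, where $\theta$ is a pure delay. Then
$\|c_jF\|=A/|D+\rho\theta|$. At any prescribed $\nu\ne0$ the number $D$ is not
real, and a delay with $\theta=D/|D|$ there beats both $\Sc$ and $-\Sc$. The
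question is whether gains of this kind survive averaging over a wave packet.

Define the positive constants
\[
b=g^2+x^2+k\rho,\qquad d=g^2-x^2+\rho,\qquad e=2g+\rho .
\]
They satisfy
\begin{equation}
b+d=ge,\qquad b-kd=gN(0),\qquad \Delta:=e^2-4d=4k\rho+\rho^2+4x^2>0 .
\label{eq:constants}
\end{equation}
Define also
\begin{gather*}
E(p)=D(p)+\rho=p^2+2gp+d,\qquad C(p)=C_2p^2+C_1p+C_0,\qquad
\Psi(p)=\frac{C(p)}{E(p)^2},\\
C_2=e^2+4d,\qquad C_1=4ge^2,\qquad C_0=e^2d+4b^2,\\
\ell_0=e^2d-4b^2+8kbd,\qquad \ell_1=\Delta-8kd .
\end{gather*}
The function $\Psi$ is bounded and analytic for $\Re p>0$. On $[0,\infty)$ it
is positive and decreases strictly to zero, because
\[
-E^3\Psi'=2CE'-C'E=2C_2p^3+3C_1p^2+(2d\Delta+16b^2+8g^2e^2)p+16gb^2 .
\]
On the axis, put
\begin{equation}
U=\frac{|D|^2-\rho^2}{|E|^2},\quad W=\frac{4dg^2|N|^2}{|E|^4},\quad
\Lp=\frac{\ell_0-\ell_1\nu^2}{|E|^2},\quad \Lu=\Lp-\frac{2\rho W}U .
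\label{eq:L}
\end{equation}
These are bounded, even, rational functions of $\nu$. The first is bounded
below by a positive constant, and the other three vanish at infinity. The two
thresholds are
\begin{equation}
\lp=\sup\Big\{\lambda>0:\Psi(\lambda)\ge\sup_\nu\Lp\Big\},\qquad
\lu=\sup\Big\{\lambda>0:\Psi(\lambda)\ge\sup_\nu\Lu\Big\},
\label{eq:thresholds}
\end{equation}
with $\sup\emptyset=0$. Since $\Lu\le\Lp$, we have $\lp\le\lu\le\infty$.

We measure the departure of a network from $\Sc$ through
\[
\Phi=E\,(\rho I-X)\,Q .
\]
This matrix function is analytic for $\Re p>0$. It is bounded there, because
$\|EQ\|\le(|D|+\rho)/(|D|-\rho)$.

\begin{lemma}\label{lem:gap}
Let $\tilde S$ be a passive network, $c$ a real unit row vector, and
$\phi=c\Phi c^T$. On the axis,
\begin{equation}
2\rho\Re\phi=U\|c\Phi\|^2+|E|^2\,cQ(\rho^2I-XX^*)Q^*c^T . \label{eq:positive}
\end{equation}
In particular $\Re\phi\ge0$, and $2\rho\Re\phi=U\|c\Phi\|^2$ for a lossless
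network. For every $\lambda>0$,
\begin{equation}
c\Gamma c^T-\tfrac14J_\lambda(\Sc)=\frac1{2gd}\,
\Pl\Big[\big(\Psi(\lambda)-\Lp\big)\Re\phi+W\|c\Phi\|^2\Big]. \label{eq:gap}
\end{equation}
\end{lemma}
\begin{proof}
Let $Y=\rho I-X$, so that $Q^{-1}=EI-Y$ and $\Phi=EQY$. Then
\[
\Phi+\Phi^*=Q\left[\,|E|^2(Y+Y^*)-2(\Re E)\,YY^*\right]Q^* .
\]
Multiply by $\rho$, and substitute $\rho(Y+Y^*)=YY^*+\rho^2I-XX^*$ and
$|E|^2-2\rho\Re E=|D|^2-\rho^2$. This proves (\ref{eq:positive}).

Next, $Q=E^{-1}I+E^{-2}\Phi$. Hence $F=F_0I+gNE^{-2}\Phi$, where
$F_0=(b-p^2)/E(p)$. For $\Sc$ we have $c_jF=F_0c_j$. Expanding $\|cF\|^2$ in
Lemma~\ref{lem:spectrum} therefore gives
\begin{equation}
c\Sigma c^T-\tfrac14V(\nu;\Sc)=\frac1{2gd}\left[
\Re\Big(\frac{8gd\,F_0^*N}{E^2}\,\phi\Big)+W\|c\Phi\|^2\right].
\label{eq:expand}
\end{equation}
We claim that
\begin{equation}
8gd\,(b-p^2)N(p)=C(p)E(-p)-(\ell_0+\ell_1p^2)E(p). \label{eq:poly}
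\end{equation}
Indeed, by (\ref{eq:constants}), the coefficients on the right are
\begin{align*}
p^4:&\quad C_2-\ell_1=8gd,\\
p^3:&\quad C_1-2g(C_2+\ell_1)=16gdk,\\
p^2:&\quad C_0-\ell_0-2gC_1+d(C_2-\ell_1)=8d\,(kd-(2+k)b)=-8gd\,(b+N(0)),\\
p^1:&\quad dC_1-2g(C_0+\ell_0)=-16gdkb,\\
p^0:&\quad d(C_0-\ell_0)=8gd\,bN(0).
\end{align*}
They agree with those on the left, since $N(p)=N(0)-2kp-p^2$.

On the axis, $F_0^*=(b-p^2)/E(-p)$. Dividing (\ref{eq:poly}) by $E(-p)E(p)^2$
thus gives
\[
8gd\,F_0^*N/E^2=\Psi(\imath\nu)-\Lp(\nu),
\]
where $\Lp$ is real. Applying (\ref{eq:poisson}) first to $\Psi\phi$ and then
to $\phi$, we get
\[
\Pl[\Re(\Psi\phi)]=\Psi(\lambda)\Re\phi(\lambda)=\Psi(\lambda)\,\Pl[\Re\phi].
\]
Averaging (\ref{eq:expand}) now yields (\ref{eq:gap}).
\end{proof}

The last step is where causality enters. It leaves only $\Re\phi$, whose sign
is fixed by passivity.

\begin{theorem}\label{th:dynamic}
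Assume (\ref{eq:standing}) and let $\lambda>0$.
\begin{itemize}
\item[(a)] If $\lambda\le\lp$, then $\Sc$ is the unique global minimizer of
$J_\lambda$ among all passive networks. If $\lambda>\lp$, some rational passive
network has a strictly smaller cost.
\item[(b)] If $\lambda\le\lu$, then $\Sc$ is the unique global minimizer of
$J_\lambda$ among all lossless networks. If $\lambda>\lu$, some rational
lossless network has a strictly smaller cost.
\end{itemize}
The cost of $\Sc$ is
\begin{equation}
J_\lambda(\Sc)=4+\frac{8\rho}{gd}\,\frac{(d-t_+)\lambda-2gt_+}{E(\lambda)} .
\label{eq:Jcfb}
\end{equation}
\end{theorem}
\begin{proof}
Since $\Psi$ is continuous and decreasing, $\lambda\le\lp$ holds if and only if
$\Psi(\lambda)\ge\Lp(\nu)$ for all $\nu$. The same is true for $\lu$ and $\Lu$.

\emph{Optimality.} If $\lambda\le\lp$, both terms averaged in (\ref{eq:gap})
are nonnegative. For a lossless network, their sum equals
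$(\Psi(\lambda)-\Lu)\,U\|c\Phi\|^2/(2\rho)$, which is nonnegative if
$\lambda\le\lu$. In either case,
\begin{equation}
\Gamma\ge\tfrac14J_\lambda(\Sc)\,I, \label{eq:matrix}
\end{equation}
and so $J_\lambda(\tilde S)\ge J_\lambda(\Sc)$.

The rational functions $W$ and $\Psi(\lambda)-\Lu$ are not identically zero, as
the latter tends to $\Psi(\lambda)>0$ at infinity. So equality of the costs
forces $c_j\Phi=0$, that is, $c_jX=\rho c_j$, almost everywhere for $j=1,2$. By
Lemma~\ref{lem:cfb}, $\tilde S=\Sc$ on the axis, and hence for $\Re p>0$.

\emph{Failure above the thresholds.} Suppose that
$\Psi(\lambda)<\Lp(\nu_0)$ in case (a), or that $\Psi(\lambda)<\Lu(\nu_0)$ in
case (b). By continuity and evenness we may take $\nu_0>0$. For $\delta>0$ and
$0<\zeta\le2$, let
\[
\tilde S=\theta\,\Sc,\qquad\theta=1-\zeta\chi,\qquad
\chi(p)=\frac{\delta p}{p^2+\delta p+\nu_0^2}.
\]
On the axis $\Re\chi=|\chi|^2$, so $1-|\theta|^2=\zeta(2-\zeta)|\chi|^2$. By
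the maximum principle this network is passive, and it is lossless when
$\zeta=2$.

As $\theta$ has real coefficients, $c_jX=\rho\theta c_j$. Thus
$c_j\Phi=\phi c_j$ for $j=1,2$, with $\phi=\rho\zeta\chi E/(D+\rho\theta)$.
Equation (\ref{eq:positive}) becomes
\[
2\rho\Re\phi=\Big(U+\frac{2-\zeta}\zeta\Big)|\phi|^2 .
\]
Substituting in (\ref{eq:gap}) gives
\[
J_\lambda(\tilde S)-J_\lambda(\Sc)=\frac2{gd}\,\Pl[B_\zeta\Re\phi],\qquad
B_\zeta=\Psi(\lambda)-\Lp+\frac{2\rho W}{U+(2-\zeta)/\zeta}.
\]
The function $B_\zeta$ is bounded, continuous, even and independent of
$\delta$. Fix $\zeta$ so that $B_\zeta(\nu_0)<0$: a sufficiently small $\zeta$
works in case (a), and $\zeta=2$ works in case (b). Fix a neighbourhood of
$\{\nu_0,-\nu_0\}$ on which $B_\zeta\le B_\zeta(\nu_0)/2$.

The function $\Re\phi$ lies between two positive constant multiples of
\[
|\chi|^2=\frac{\delta^2\nu^2}{(\nu^2-\nu_0^2)^2+\delta^2\nu^2},
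\]
with constants independent of $\delta$. Outside the neighbourhood,
$|\chi|^2=O(\delta^2)$ uniformly. On $[\nu_0,\nu_0+\delta]$ we have
$|\chi|^2\ge1/5$. Hence $\Pl[B_\zeta\Re\phi]\le-M\delta+O(\delta^2)$ as
$\delta\to0$, for some $M>0$. This is negative for small $\delta$.

\emph{The value.} On the axis,
\[
\Re\frac{(d-t_+)p-2gt_+}{E(p)}=\frac{2gd\,(\nu^2-t_+)}{|E|^2}.
\]
So (\ref{eq:Jcfb}) follows from (\ref{eq:Vcfb}) and (\ref{eq:poisson}).
\end{proof}

The competing networks in this proof are ordinary optical filters. For
$\zeta=2$ and small $\delta$, the function $\theta$ describes a cascade of two
oppositely detuned cavities. For $\zeta<2$ it describes a Mach-Zehnder
interferometer with this cascade in one arm and one output discarded.

Inequality (\ref{eq:matrix}) bounds the variance of every quadrature. It
therefore also bounds the logarithmic negativity, by the link between squeezing
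and entanglement familiar from \cite{Wolf2003}.

\begin{corollary}
Assume (\ref{eq:standing}). The network $\Sc$ maximizes the logarithmic
negativity of the two wave packets among passive networks if
$0<\lambda\le\lp$, and among lossless networks if $0<\lambda\le\lu$.
\end{corollary}
\begin{proof}
Let $\mu_0=J_\lambda(\Sc)/4$. By (\ref{eq:matrix}), the matrix $G$ in
(\ref{eq:neg}) satisfies $G\ge\mu_0I$. As $\Omega$ is orthogonal,
$\mu\ge\mu_0$. For $\Sc$ we have $c_j\Gamma c_j^T=\mu_0$, and therefore
$\Gamma c_j^T=\mu_0c_j^T$. So $G$ acts as $\mu_0I$ on the plane spanned by
$\Lambda c_1^T$ and $\Lambda c_2^T$. This plane is invariant under $\Omega$,
which gives $\mu=\mu_0$.
\end{proof}

It remains to see how large the thresholds are. We do this under condition
(\ref{eq:ent}), which says that the scheme is entangling at zero frequency.

\begin{theorem}\label{th:thresholds}
Assume (\ref{eq:standing}) and (\ref{eq:ent}).
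\begin{itemize}
\item[(a)] The threshold $\lp$ is positive and finite. It is the unique
positive root of the quartic equation $\ell_0E(\lambda)^2=d^2C(\lambda)$.
\item[(b)] If $k=0$, then $\lp>1$.
\item[(c)] If $k=0$, then $\lu=\infty$. If $k>0$, then
$\lu\ge(1+k)(k^{-1/2}-2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Condition (\ref{eq:ent}) is equivalent to $2x^2<(1-k)\rho$, and also to $b<d$.
Put $s=\rho-x^2=d-g^2$ and $q=s/g^2$. Since $g^2<b<d$ and $1-x>k$, we have
\[
0<s\le2x-x^2<1-k^2 .
\]
Hence $0<q<(1-k)/g$ and $4k=g^2-(1-k)^2\le g^2(1-q^2)$. On the axis,
\begin{equation}
|E|^2=\nu^4+2g^2(1-q)\nu^2+d^2=(\nu^2-s)^2+g^2(g^2+2\nu^2+2s). \label{eq:E2}
\end{equation}

(a) We show that $\sup_\nu\Lp=\Lp(0)=\ell_0/d^2$. First,
\[
\ell_0=d\Delta+4(d^2-b^2)+8kbd\ge d\,(\Delta+8kg^2)>0 .
\]
By the first form of (\ref{eq:E2}), it is then enough to prove that
$T=2g^2(1-q)\ell_0+d^2\ell_1$ is nonnegative. Since $s\le\rho\le2x$, we have
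$\Delta\ge4ks+2s^2$. Therefore
\begin{align*}
T/d&\ge g^2\left[(3-q)\Delta+8kg^2(1-4q-q^2)\right]\\
&\ge g^4\left[2g^2q^2(3-q)-4k(3q^2+5q-2)\right].
\end{align*}
This is positive if $3q^2+5q-2\le0$. Otherwise, $4k\le g^2(1-q^2)$ gives
\[
T/d\ge g^6\,(3q^4+3q^3+q^2-5q+2).
\]
The last polynomial is convex for $q\ge0$, with value $5/16$ and slope $-1/4$
at $q=1/2$. It is thus at least $3/16$ on $[0,1]$, and $T>0$.

Finally, $\Psi(0)-\ell_0/d^2=8gbN(0)/d^2>0$, and $\Psi$ decreases strictly to
zero. So $\Psi(\lambda)=\ell_0/d^2$ has exactly one positive solution, which is
$\lp$.

(b) Let $k=0$, so that $b=1+x^2$, $d=1+s$ and $E(1)=d+3$. Using
$e^2\le4d+8x^2$ and $b^2\ge1+2x^2$, we obtain
\begin{align*}
\tfrac14\left[d^2C(1)-\ell_0E(1)^2\right]
&=d^3+b^2(2d^2+6d+9)-\tfrac14e^2d(d+9)\\
&\ge8-8s-7s^2+2x^2(d^2-3d+9)\\
&\ge8-8s-4s^2 .
\end{align*}
The last step uses $x\ge s/2$ and $d^2-3d+9>6$. Stability gives $s<1-2x^2$, so
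\[
s\le\min\{2x-x^2,\,1-2x^2\}\le4\sqrt2-5<2/3 .
\]
Hence $8-8s-4s^2>0$. This means that $\Psi(1)>\ell_0/d^2$, and so $\lp>1$.

(c) The inequalities $b^2/d\ge2b-d$ and $\rho^2\le4x^2$ give
\[
\frac{\ell_0}{8d}\le\frac{e^2}8+\frac d2-(1-k)b
\le kg^2+\rho\Big(1-\frac k2+k^2\Big)-(1-k)x^2 .
\]
Also $-\ell_1\le8kd$, and $g|N|=|A-kD|\ge(1-k)|D|$ on the axis. From
(\ref{eq:L}),
\begin{align*}
\frac{|E|^2\Lu}{8d}
&=\frac{\ell_0-\ell_1\nu^2}{8d}-\frac{\rho g^2|N|^2}{|D|^2-\rho^2}\\
&\le k\Big(g^2+\nu^2+\frac32\rho\Big)-(1-k)x^2\le k\,(g^2+\nu^2+2s).
\end{align*}
The last inequality is equivalent to $2(3k-1)x^2\le k\rho$. This is immediate
if $k\le1/3$. Otherwise it follows from $2x^2<(1-k)\rho$ and
$(3k-1)(1-k)\le k$. The second form of (\ref{eq:E2}) now gives
\begin{equation}
\sup_\nu\Lu\le8dk/g^2 . \label{eq:Lu}
\end{equation}
For $k=0$ this proves $\lu=\infty$.

For $k>0$, note that $C_2\ge8d$, $C_1\ge16gd$ and
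$C_0\ge4d^2+4b^2\ge8db\ge8dg^2$. Thus $C(\lambda)\ge8d(\lambda+g)^2$. As
$s<g^2$, we also have
$E(\lambda)=(\lambda+g)^2+s\le(\lambda+g)(\lambda+2g)$. Hence
$\Psi(\lambda)\ge8d/(\lambda+2g)^2$. This is at least the right side of
(\ref{eq:Lu}) whenever $\lambda+2g\le g/\sqrt k$.
\end{proof}

The amplification losses used in \cite{SNlocal} satisfy $k<1/49$. For those
parameters, $\lu>5$ whenever (\ref{eq:ent}) holds.

Table~\ref{tb:thresholds} lists $\lp$ for a system with no transmission or
amplification losses. In that case (\ref{eq:Jcfb}) gives $J_\lambda(\Sc)<4$
exactly when $\lambda<(1-x^2)/x$. For $\lambda$ between the two tabulated
values, the scheme entangles the wave packets and no lossless network improves
on it, yet a suitable absorbing filter does.

\begin{table}[htbp]
\centering
\caption{The threshold $\lp$ and the limiting bandwidth for
$J_\lambda(\Sc)<4$, to two decimal places, with $\kappa=0$ and $\alpha=1$.}
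\label{tb:thresholds}
\medskip
\begin{tabular}{|c|c|c|}
\hline
$x$ & $\lp$ & $(1-x^2)/x$\\ \hline
$0.1$ & $1.79$ & $9.90$\\ \hline
$0.2$ & $1.31$ & $4.80$\\ \hline
$0.3$ & $1.15$ & $3.03$\\ \hline
$0.4$ & $1.09$ & $2.10$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have optimized the passive network that links two identical NOPAs over
equally lossy paths, for stable systems with $\epsilon+\kappa\le\gamma$. Among
static networks, the exchange $\Sc$ is the unique global minimizer of the EPR
variance in the infinite bandwidth limit, and at every frequency where it gives
$V<4$. Among networks with memory, it is the unique global minimizer for
exponential wave packets up to the thresholds (\ref{eq:thresholds}), and it is
not optimal beyond them. We have not determined the best network above these
thresholds. The case of unequal amplifiers or unequal path losses is also left
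open.

\end{document}
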